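# Denoising Unbalanced Gaussian Mixtures in One Layer: Self-Attention Needs Polynomially Many Heads, Cross-Attention Needs One

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is often said to remove noise by averaging similar tokens. The supplement of CDTrans formalizes this for $m$ tokens from a Gaussian mixture in $\mathbb R^d$ with noise of norm about $\sigma\le1$, and claims that one self-attention head halves the noise whatever the cluster sizes. The claim fails because a token attends to its own noise. We determine the cost of repairing it within one layer that has arbitrary weight matrices, a linear readout and no positional information.

Put $T=m^{\sigma^2/(1+\sigma^2)}$. Let the centers be orthonormal, and let every cluster have at least $n$ tokens, where $n$ is at most a small constant times $T$. In sufficiently high dimension,
$$\Theta\big(\sqrt{T/n}\,\log(\sigma/\eta)\big)$$
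heads are necessary and sufficient for worst-case expected error $\eta\in[2\sigma/\sqrt n,\sigma/2]$. For $\sigma=1$ and constant $n\ge16$, this is $\Theta(m^{1/4})$. The lower bound holds for $d\ge m^{12}$, while the construction uses exponential dimension. For random Gaussian centers, with $\sigma=1$ and constant $n$, we prove that $\Omega(m^{1/6})$ heads are needed in every dimension above a constant. One cross-attention head reaches error $\sigma/\sqrt n+o(1)$ in both models once $d\gg\log^3m$.

## 1 Introduction

CDTrans (Xu et al., 2022) combines self-attention and cross-attention for domain adaptation. The supplement in its arXiv source explains the robustness of transformers through a mixture model, in which each token is a cluster center plus Gaussian noise. Its Theorem 2 states that one softmax self-attention head reduces the noise from $\sigma$ to $\sigma/2$. Small clusters are handled by increasing the inverse temperature and the dimension.

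A token's inner product with itself, however, exceeds its inner product with the rest of its cluster by about $\sigma^2$. A sharp head therefore returns the query, and a flat head mixes in the other clusters. Clusters smaller than $T=m^{\sigma^2/(1+\sigma^2)}$ are outweighed at every temperature.

This does not settle how far the result can be rescued. Heads with signed values can cancel the query, cancel the background and amplify what remains. General query–key matrices offer still more freedom. We show that the real obstacle is that the required amplification depends on the unknown size of the cluster.

All results below concern the expected error of one layer with a linear readout and no positional information. Write $K=\sqrt{T/n}\log(\sigma/\eta)$, with $n$ and $\eta$ in the range given in the abstract. We make three contributions.

- **Lower bounds for arbitrary weights.** If $d\ge m^{12}$, error $\eta$ on all mixtures with orthonormal centers requires $H=\Omega(K)$ heads. Four clusters suffice for the proof. For every $H\le d^{1/9}/m$, the value matrices must also have total norm $e^{\Omega(K)}$ (Theorem 1).
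- **A matching construction.** In dimension at least $e^{O(K)}\log^3m$, a layer with $O(K)$ heads and total value norm $e^{O(K)}$ attains error $\eta$ (Theorem 2).
- **A lower bound in moderate dimension.** For random Gaussian centers, constant $n$ and any $d$ above a constant, halving the noise requires $\Omega(m^{\sigma^2/(4+2\sigma^2)})$ heads (Theorem 3).

Since one cross-attention head suffices, the two modules of CDTrans are polynomially separated in the supplement's own data model.

## 2 Related Work

### 2.1 Attention for Denoising

Smart et al. (2025) study in-context denoising by one attention layer, and Maulen-Soto et al. (2025) study attention-based clustering. Li et al. (2026) prove that one trained head approaches the Bayes risk for a fixed dictionary of orthogonal patterns and long enough contexts. For two components and an infinite prompt, Gabet et al. (2026) show that two heads represent the Bayes denoiser and that one head generally does not. We treat finite contexts with small clusters, where the required number of heads grows polynomially.

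### 2.2 The Weight of a Token on Itself

The harm done by the diagonal is known. El Karoui and Wu (2016) remove it to make kernel methods robust to high-dimensional noise, and Lee et al. (2021) mask it in vision transformers. Chen et al. (2025) locate the transition from averaging to the identity at inverse temperature of order $\log m$. Section 4.1 is an elementary calculation of this kind and serves only as a baseline.

### 2.3 Lower Bounds on the Number of Heads

Many lower bounds trade heads against precision, rank or network size (Sanford et al., 2023; Amsel et al., 2025; Yu et al., 2025). Hsu (2026) and Rajaraman et al. (2026) need no limit on precision or dimension for parity. Closest in technique is Opazo (2026), who replaces tokens, clears the attention denominators and bounds their growth in order to bound kernel rank.

Degree alone gives nothing for our task, because a head with a masked diagonal has the same algebraic form and solves it. We need sharp bounds on how fast the denominators can grow, valid for all bilinear scores.

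We also use symmetrization (Minsky and Papert, 1969), the square-root argument for OR (Nisan and Szegedy, 1994), interpolation at squares (Špalek, 2008), the sign argument of Bang (1951), and Chebyshev rational functions with prescribed poles (Borwein and Erdélyi, 1995). The versions needed are proved below.

## 3 Problem Definition

Fix $\sigma\in(0,1]$. The positive constants $c,C$ depend only on $\sigma$ and may change from line to line. We assume $m\ge C$ throughout, and put
$$\gamma=\frac{\sigma^2}{1+\sigma^2},\qquad T=m^\gamma .$$

A context $X$ consists of tokens $x_i=u_{k_i}+z_i$, $i\in[m]$, with independent $z_i\sim\mathcal N(0,\sigma^2I/d)$. The labeling $(k_i)$ is *admissible* if every nonempty cluster has at least $n$ tokens. A layer with $H\ge1$ heads computes
$$F_i(X)=g(x_i)+\sum_{h=1}^H V_h\,\frac{\sum_{j=1}^m e^{x_i^\top A_hx_j}\,x_j}{\sum_{j=1}^m e^{x_i^\top A_hx_j}}. \tag{1}$$
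Here $A_h,V_h$ are arbitrary real $d\times d$ matrices, and $g$ is any measurable map, such as a residual connection. They may depend on $m,n,d,\sigma$ and the target error, but not on the centers or the labeling. The *value norm* is $B=\sum_h\|V_h\|$, in operator norm.

We use two error measures.

- $\operatorname{err}(F)$ is the supremum of $\mathbb E|F_i(X)-u_{k_i}|$ over $i$, admissible labelings and orthonormal centers.
- $\overline{\operatorname{err}}(F)$ is the supremum over $i$ and admissible labelings when the centers are independent $\mathcal N(0,I/d)$ vectors included in the expectation.

Orthonormal centers satisfy the separation assumptions of Xu et al. Lower bounds on $\operatorname{err}$ therefore hold for their whole class.

## 4 Analysis

We first compute what one scalar head does. We then prove the lower bounds, match them, and treat random centers.

### 4.1 Analysis I: Simple Case

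In both models, $\langle x_i,x_j\rangle$ has mean $1+\sigma^2$ if $j=i$, mean $1$ for another token of the same cluster, and mean $0$ otherwise. The *ideal output* of a head with $A=\lambda I$ and $V=I$ is its output when the inner products are replaced by these means. In *cross-attention*, the query is a fresh noisy copy of one of the centers and is not among the keys.

**Lemma 1.** *Let $d\ge\log m$ and $\lambda\ge0$. In both models, for self- and cross-attention, the expected distance between the true and ideal outputs is at most $C\lambda\sqrt{\log m/d}$.*

*Proof.* By Bernstein's inequality, an inner product deviates from its mean by more than $t$ with probability at most $2e^{-cd\min(t,t^2)}$. Hence the largest deviation $\Delta$ satisfies $\mathbb E\Delta^2\le C\log m/d$, and $\mathbb E\max_j|x_j|^2\le C$. The softmax weights move by at most $2\lambda\Delta$ in $\ell_1$. Apply Cauchy–Schwarz. ∎

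Let $s$ and $\mu$ be the size and sample mean of the query's cluster, and let $\bar x$ be the mean of all tokens. Then
$$\mathbb E|\mu-u_{k_i}|\le\sigma/\sqrt n,\qquad \mathbb E|\bar x-\mu|\le3,\qquad \mathbb E|x_i-\mu|\le3 .$$
For $q=e^\lambda>1$, collecting the weights shows that the ideal self-attention output is
$$O_q=\frac{\alpha x_i+s\mu+\beta\bar x}{\alpha+s+\beta},\qquad \alpha(q)=\frac{q^{1+\sigma^2}-q}{q-1},\qquad \beta(q)=\frac m{q-1}. \tag{2}$$
For cross-attention, the same formula holds with $\alpha=0$.

The function $\alpha$ is increasing, because $\alpha+1$ is a secant slope of the convex function $q^{1+\sigma^2}$. Also $q^{\sigma^2}-1\le\alpha(q)\le q^{\sigma^2}$. At $q_0=m/T$ we have $q_0^{\sigma^2}=T$, so
$$\alpha(q_0)\le T,\qquad\beta(q_0)\le2T. \tag{3}$$

**Proposition 1.** *Let $d\ge\log m$. In both models, one cross-attention head has expected error at most*
$$\sigma/\sqrt n+C\big(1/m+\sqrt{\log^3m/d}\big).$$
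*One self-attention head satisfies the same bound with $T/n$ in place of $1/m$.*

*Proof.* Use (2) and Lemma 1, with $q=m^2$ for cross-attention and $q=q_0$ for self-attention. ∎

Formula (2) also gives a counterexample to Theorem 2 of the CDTrans supplement. Take $\sigma=1$, orthonormal centers, $\lambda=2\log(24m)$ and $d\to\infty$. All hypotheses of that theorem hold. But $\alpha=576m^2$ and $s+\beta\le m+1$, so the error exceeds $0.9$ with probability tending to one. The proof there applies its bound for inner products of independent noise vectors to the term $j=i$ as well.

### 4.2 Analysis II: Full Analysis

We start from a context in which denoising is impossible and add tokens to the query's cluster. If each new token receives little attention, a layer with few heads cannot improve quickly enough.

Assume $n\le m/8$. In a *base context* $X$, the query $x_1=u+z_1$ is alone in its cluster. The other tokens are independent of $(u,z_1)$ and form clusters of size at least $n$. One of these, the *filler*, has at least $m/2-3$ tokens. The center $u$ has one of two laws:

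- $u\sim\mathcal N(0,I/d)$; or
- $u=\kappa a+b$, where $a$ is a fixed unit vector, $0\le\kappa\le0.1$, and $b$ is uniform on the sphere of radius $\sqrt{1-\kappa^2}$ in a fixed subspace $L\perp a$ of codimension four.

Fix a set $J$ of $N=\lfloor m/4\rfloor$ filler positions. Draw *planted tokens* $y_j=u+z_j'$, $j\in J$, with fresh noise. For $S\subseteq J$, let $X^S$ be $X$ with $x_j$ replaced by $y_j$ for every $j\in S$. Its labeling is admissible whenever $|S|\ge n$.

Let $Z_h(S)$ be the denominator of head $h$ at position 1 of $X^S$, and put
$$w_h(x)=e^{x_1^\top A_hx}/Z_h(\emptyset).$$
We write $y$ for a generic planted token. A *polynomial in $S$* means a polynomial in the indicators $\mathbf 1_{j\in S}$.

**Lemma 2.** *Let $d\ge C$, and let $W$ be a subspace of dimension at most $\sqrt d$ determined by $X$. Then $\operatorname{dist}(u,W)\ge0.7\sigma$ with probability at least $0.9$.*

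*Proof.* In the Gaussian case, put $\kappa=0$, $b=u$ and $L=\mathbb R^d$. Let $\tilde x=P_Lx_1$, where $P_L$ is the orthogonal projection. Write the component of $b$ orthogonal to $\tilde x$ as $\rho\xi$, with $\rho\ge0$ and $|\xi|=1$.

By rotation invariance, given $X$, the vector $\xi$ is uniform on the unit sphere of $L\cap\tilde x^\perp$. Hence $\mathbb E|P_W\xi|^2\le\sqrt d/(d-5)$.

Put $\tau^2=1-\kappa^2$. As $d\to\infty$, uniformly in $\kappa$,
$$\rho^2=|b|^2-\frac{\langle b,\tilde x\rangle^2}{|\tilde x|^2}=\frac{\tau^2\sigma^2}{\tau^2+\sigma^2}+o_{\mathbb P}(1).$$
The main term is at least $0.497\sigma^2>(0.7\sigma)^2$. Finally,
$$\operatorname{dist}(u,W)\ge\langle u-P_Wu,\xi\rangle\ge\rho-|u|\,|P_W\xi| . \qquad∎$$

**Lemma 3.** *Let $p,D\ge1$ be integers with $n+Dp^2\le N$, and put $s_j=n+Dj^2$. There are numbers $\omega_j\ge0$, depending only on $n/D$ and with sum $\cosh(\pi\sqrt{n/D})$, such that every vector-valued polynomial $P$ in $S$ of degree at most $p$ satisfies*
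$$|P(\emptyset)|\le\sum_{j=0}^p\omega_j\,e^{-j^2/(2p)}\operatorname*{avg}_{|S|=s_j}|P(S)| .$$

*Proof.* A product of $r$ distinct indicators has average $\binom sr/\binom Nr$ over sets of size $s$. So the average of $P$ is a polynomial in $s$ of degree at most $p$. We recover its value at $0$ by Lagrange interpolation at $s_0,\dots,s_p$.

Put $\chi^2=n/D$ and
$$\omega_0=\prod_{l\ge1}\Big(1+\frac{\chi^2}{l^2}\Big)=\frac{\sinh\pi\chi}{\pi\chi},\qquad \omega_j=\frac{2\chi^2\omega_0}{\chi^2+j^2}\quad(j\ge1).$$
The Lagrange coefficient of $s_0$ has absolute value at most $\omega_0$. For $j\ge1$, that of $s_j$ has absolute value
$$\prod_{\substack{0\le l\le p\\ l\ne j}}\frac{\chi^2+l^2}{|l^2-j^2|}=\frac{2\chi^2}{\chi^2+j^2}\cdot\frac{p!^2}{(p-j)!\,(p+j)!}\prod_{l=1}^p\Big(1+\frac{\chi^2}{l^2}\Big).$$
The factorial ratio equals $\prod_{i=1}^j\big(1-\frac j{p+i}\big)\le e^{-j^2/(2p)}$. Finally, $\sum_{j\ge0}\omega_j=\omega_0\,\pi\chi\coth\pi\chi=\cosh\pi\chi$. ∎

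**Lemma 4.** *Let $d\ge C$, $1/m\le\epsilon\le1/n$ and $0<\eta\le\sigma/2$. Suppose that $\mathbb E\min(1,w_h(y))\le\epsilon$ for every $h$, and that $\mathbb E|F_1(X^S)-u|\le\eta$ whenever $|S|\ge n$. Then*
$$H\ge\min\Big\{\frac1{\sqrt{40\epsilon}},\ \frac{\log(\sigma/\eta)}{310\sqrt{\epsilon n}}\Big\}.$$

*Proof.* Assume $40H^2\epsilon\le1$, since otherwise we are done. Define
$$\phi(y)=\prod_h(1+w_h(y))^{-1},\qquad\bar\phi=\mathbb E[\phi(y)\mid u,X].$$
We have $1-\phi\le\sum_h\min(1,w_h)$. By Markov's inequality, the event $G=\{1-\bar\phi\le10H\epsilon\}$ has probability at least $0.9$. On $G$ we have $\bar\phi\ge e^{-20H\epsilon}$, because $10H\epsilon\le1/4$.

Put $Q(S)=\prod_hZ_h(S)/Z_h(\emptyset)$. Each numerator and denominator in (1) is affine in $S$. Hence $Q(S)(F_1(X^S)-u)$ is a polynomial in $S$ of degree at most $H$. Moreover,
$$0<Q(S)\le\prod_h\Big(1+\sum_{j\in S}w_h(y_j)\Big)\le\prod_{j\in S}\phi(y_j)^{-1}. \tag{4}$$

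Rare tokens can make $Q$ very large, so we change measure. Fix $(u,X)$. Let $P(S)$ be the expectation of $Q(S)(F_1(X^S)-u)$ when the $y_j$ are independent and each has density $\phi/\bar\phi$ relative to its original law. Then $P$ has degree at most $H$, and $P(\emptyset)=F_1(X)-u$. The value at $S$ involves only the $y_j$ with $j\in S$, so (4) gives
$$|P(S)|\le\bar\phi^{-|S|}\;\mathbb E\big[\,|F_1(X^S)-u|\ \big|\ u,X\big].$$

Apply Lemma 3 with $p=H$ and $D=\lfloor1/(40H^2\epsilon)\rfloor\ge1/(80H^2\epsilon)$. This is allowed because $n+DH^2\le m/8+m/40\le N$. On $G$,
$$\bar\phi^{-s_j}\le e^{20H\epsilon n}\,e^{j^2/(2H)} .$$
Taking expectations gives
$$\mathbb E\big[\mathbf 1_G\,|F_1(X)-u|\big]\le\eta\,e^{20H\epsilon n}\cosh\big(\pi H\sqrt{80\epsilon n}\big)\le\eta\,e^{49H\sqrt{\epsilon n}} .$$
Lemma 2, with $W$ spanned by $F_1(X)$, bounds the left side below by $0.8\cdot0.7\sigma=0.56\sigma$. For $\eta\le\sigma/2$ we have $\log(0.56\sigma/\eta)\ge0.16\log(\sigma/\eta)$, and the claim follows. ∎

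It remains to bound $w_h$ for arbitrary matrices. We choose two *decoy* clusters that attract every head that is not nearly scalar. They must do so without revealing $u$, so they will depend only on its small fixed part $\kappa a$.

**Lemma 5.** *Let $d\ge(mH)^9$. For any $A_1,\dots,A_H$, there are a base context with four orthonormal centers and an event $\mathcal G$ of probability at least $1-1/m$ on which the following holds. For all $h$ and $j\in J$, we have $|y_j|\le2$ and $w_h(y_j)\le3/T$. In addition, each head satisfies at least one of these conditions:*

1. *$w_h(x_j)\le3/T$ for all $j\in J$.*
2. *In every $X^S$, the query's total attention on planted tokens is at most $e^{-m/2}$.*

*Proof.* Write $A_h=\lambda_hI+R_h$ with $\operatorname{tr}R_h=0$, and put $r_h=\|R_h\|$. If $\xi$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-\sqrt d$, then
$$\mathbb E(\xi^\top R_h\xi)^2\le Cr_h^2/d. \tag{5}$$
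Indeed, let $R'$ be the symmetric part of the compression of $R_h$ to that subspace. The expectation equals $\big((\operatorname{tr}R')^2+2\|R'\|_F^2\big)/\big(d'(d'+2)\big)$, and both $|\operatorname{tr}R'|$ and $\|R'\|_F$ are at most $r_h\sqrt d$.

*Choosing the centers.* Given unit vectors $\xi_1,\dots,\xi_H$, choose signs that maximize the length of $\zeta=\sum_h\pm\xi_h$. Flipping one sign shows that $|\langle\zeta,\xi_h\rangle|\ge1$. Since $|\zeta|\le H$, the unit vector $\zeta/|\zeta|$ has inner product at least $1/H$ in absolute value with every $\xi_h$.

Apply this to top left singular vectors of the $R_h$ to get a unit vector $a_0$ with $|R_h^\top a_0|\ge r_h/H$. Apply it again to the directions of the $R_h^\top a_0$, chosen arbitrarily when $r_h=0$. This gives a unit vector $v$ with
$$|a_0^\top R_hv|\ge r_h/H^2\quad\text{for all }h.$$

By (5), Markov's inequality and a union bound, there is a unit vector $\xi$ orthogonal to $a_0$, $v$, all $R_h^\top a_0$ and all $R_hv$, such that $|\xi^\top R_h\xi|\le r_h/(2H^2)$ for all $h$. The vectors $a_0+\xi$ and $v-\langle a_0,v\rangle\xi$ are orthogonal and have lengths in $[1,\sqrt2]$. Their normalizations $a$ and $v'$ satisfy $|a^\top R_hv'|\ge r_h/(4H^2)$.

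Take orthonormal $f,v_0$ orthogonal to $a$, $v'$ and all $R_h^\top a$. Put
$$v_\pm=(f\pm v')/\sqrt2,\qquad\kappa=1/(6mH^2).$$
Then $a,v_+,v_-,v_0$ are orthonormal, and
$$a^\top R_hv_0=0,\qquad\max_\pm a^\top R_hv_\pm\ge m\kappa r_h. \tag{6}$$
Let $L$ be the orthogonal complement of these four vectors, and take $u=\kappa a+b$. Give each decoy center $v_\pm$ exactly $\lceil m/4\rceil$ tokens, and let $v_0$ be the filler center. The centers $u,v_+,v_-,v_0$ are orthonormal.

*The event $\mathcal G$.* Let $x$ be any base or planted token. The deviation of $\langle x_1,x\rangle$ from its mean has mean square at most $C/d$, and so does that of $|x|^2$. Also
$$\mathbb E\big(x_1^\top R_hx-\kappa\,a^\top R_h\,\mathbb Ex\big)^2\le Cr_h^2/d .$$
To see this, expand both tokens. The terms $b^\top R_hb$ and $z_1^\top R_hz_1$ are controlled by (5). Every other random term is linear in a centered vector that has covariance at most $CI/d$ and is independent of the other factor.

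Put $\delta=\kappa^2$. Let $\mathcal G$ be the event that all deviations of inner products and squared norms above are at most $\delta$, and all those involving $R_h$ are at most $\delta r_h$. By Chebyshev's inequality,
$$\mathbb P(\mathcal G^c)\le\frac{CmH}{d\delta^2}\le\frac{Cm^5H^9}{d}\le\frac1m .$$
On $\mathcal G$ we have $|y_j|\le2$.

*Comparing scores.* Fix a head, and write $\lambda=\lambda_h$ and $\Delta=\delta r_h$. By (6), on $\mathcal G$ the scores $x_1^\top A_hx$ obey these bounds.

| Token $x$ | Score |
|---|---|
| the query | $\ge(1+\sigma^2)\lambda-\delta\lvert\lambda\rvert-2\Delta$ |
| every token of one of the decoy clusters | $\ge-\delta\lvert\lambda\rvert+(m-1)\Delta$ |
| planted | $\le\lambda+\delta\lvert\lambda\rvert+2\Delta$ |
| filler | $\le\delta\lvert\lambda\rvert+\Delta$ |

Suppose first that $\lambda\ge0$, and put $\gamma'=\gamma-2\delta$. The denominator is at least the geometric mean of the query's term and the decoy cluster's sum, with exponents $1-\gamma'$ and $\gamma'$. Since $(1-\gamma')(1+\sigma^2)\ge1+2\delta$ and $\gamma'(m-1)\ge4$,
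$$Z_h(\emptyset)\ge(m/4)^{\gamma'}e^{(1+\delta)\lambda+2\Delta}.$$
So planted and filler tokens have $w_h\le(4/m)^{\gamma'}\le2m^{2\delta}/T\le3/T$.

Suppose now that $\lambda<0$. Decoy tokens are never replaced, so $Z_h(S)\ge(m/4)e^{-\delta|\lambda|+2\Delta}$ for every $S$. Relative to this bound, a planted token has weight at most $(4/m)e^{-|\lambda|/2}$, and a filler token has weight at most $(4/m)e^{2\delta|\lambda|}$. The first is always at most $3/T$. If $|\lambda|\le m$, so is the second. If $|\lambda|>m$, condition 2 holds because $|S|\le m/4$. ∎

Let $c_0\le1/12$ be a sufficiently small constant depending on $\sigma$. The next two theorems concern the range
$$n\le c_0T,\qquad\frac{2\sigma}{\sqrt n}\le\eta\le\frac\sigma2,\qquad K:=\sqrt{T/n}\,\log\frac\sigma\eta. \tag{7}$$
In this range, $c_0^{-1/2}\log(\sigma/\eta)\le K\le\sqrt T$.

**Theorem 1.** *Assume (7), and let $F$ be a layer of the form (1) with $\operatorname{err}(F)\le\eta$.*

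*(a) If $d\ge m^{12}$, then $H\ge K/620$, however large the weights are.*

*(b) If $d\ge(mH)^9$, then $B\ge e^{K/1000}$.*

*Proof.* (a) We may assume $H\le\sqrt T\le m^{1/4}$. Then $(mH)^9\le m^{12}$, so Lemma 5 applies and gives
$$\mathbb E\min(1,w_h(y))\le3/T+1/m\le4/T .$$
Given $u$, each $X^S$ with $|S|\ge n$ is an admissible instance with orthonormal centers. Lemma 4 with $\epsilon=4/T$ yields $H\ge\min\{\sqrt{T/160},\,K/620\}=K/620$.

(b) Use the base context of Lemma 5, and put
$$p=\lfloor K/160\rfloor\ge K/320,\qquad D=\lfloor T/(12p^2)\rfloor\ge T/(24p^2).$$
All nodes of Lemma 3 then satisfy $s_j\le T/6\le N$. Let $W$ be the span of $g(x_1)$ and all $V_hx_j$. Its dimension is at most $mH+1\le\sqrt d$. Let $\Pi$ be the projection onto $W^\perp$.

Work on $\mathcal G$, with $|S|\le T/6$. A head satisfying condition 1 contributes
$$\frac{\sum_{j\in S}w_h(y_j)\,\Pi V_hy_j}{1+\ell_h(S)},\qquad\ell_h(S)=\sum_{j\in S}\big(w_h(y_j)-w_h(x_j)\big),$$
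to $\Pi F_1(X^S)$. The numerator has norm at most $\|V_h\|$, and $|\ell_h(S)|\le1/2$. Replacing $1/(1+\ell_h)$ by $\sum_{i=0}^{p-1}(-\ell_h)^i$ therefore changes the contribution by at most $2^{1-p}\|V_h\|$. Every other head contributes a vector of norm at most $2e^{-m/2}\|V_h\|\le2^{1-p}\|V_h\|$, and we discard it.

Summing and subtracting $\Pi u$ gives a polynomial $P$ of degree at most $p$ with
$$P(\emptyset)=-\Pi u,\qquad|P(S)|\le|F_1(X^S)-u|+2^{1-p}B .$$
Also
$$\cosh\big(\pi\sqrt{n/D}\big)\le\exp\big(\pi p\sqrt{24n/T}\big)\le(\sigma/\eta)^{0.1}.$$
Apply Lemma 3 on $\mathcal G$, take expectations, and use Lemma 2 for $|\Pi u|$. This gives
$$0.56\sigma\le(\sigma/\eta)^{0.1}\big(\eta+2^{1-p}B\big).$$
Since $\eta(\sigma/\eta)^{0.1}\le2^{-0.9}\sigma<0.54\sigma$, we get $B\ge0.01\sigma\,2^p(\eta/\sigma)^{0.1}$. Hence
$$\log B\ge\Big(\frac{\log2}{320}-0.1\sqrt{c_0}\Big)K+\log(0.01\sigma).$$
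Because $K\ge c_0^{-1/2}\log2$, this is at least $K/1000$ when $c_0$ is small enough. ∎

### 4.3 Analysis III: A Matching Construction

A flat head and a sharp head can have the same denominator in (2). Pairing them cancels the query's extra weight for all cluster sizes at once. A Chebyshev combination of such pairs then suppresses the other clusters.

**Theorem 2.** *Assume (7) and $d\ge e^{CK}\log^3m$. There is a layer with $H\le CK$ and $B\le e^{CK}$ such that $\operatorname{err}(F)\le\eta$ and $\overline{\operatorname{err}}(F)\le\eta$. It has $g=0$, and all its matrices are multiples of the identity.*

*Proof.* *Pairing heads.* Fix $t\in[8T,16T]$. By (3), $\alpha+\beta\le3T$ at $q_0$, and $\alpha+\beta\to\infty$ at both ends of $(1,\infty)$. So $\alpha+\beta=t$ at two points $q_-<q_0<q_+$.

Write $\alpha_\pm=\alpha(q_\pm)$. Monotonicity gives $\alpha_-\le T$ and $\alpha_+\ge t-2T\ge6T$. Also $q_+^{\sigma^2}\le16T+1$, so $\log q_\pm\le C\log m$. By (2),
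$$M_t:=\frac{\alpha_+O_{q_-}-\alpha_-O_{q_+}}{\alpha_+-\alpha_-}=\mu+\frac t{s+t}(\bar x-\mu). \tag{8}$$
This uses two heads and value norm at most $2$.

*Choosing the poles.* Put
$$p=\big\lceil2\sqrt{T/n}\,\log(24/\eta)\big\rceil\le CK .$$
For $l\in[p]$, let $\zeta_l=(3+l/p)\sqrt T$ and $t_l=\zeta_l^2-n\in[8T,16T]$. Define
$$\Psi(s)=\frac12\Big(\prod_{l=1}^p\frac{\zeta_l+v}{\zeta_l-v}+\prod_{l=1}^p\frac{\zeta_l-v}{\zeta_l+v}\Big),\qquad v^2=n-s .$$
The expression is even in $v$, so $\Psi$ is rational in $s$. For $s\ge n$, the number $v$ is imaginary, and so $|\Psi(s)|\le1$. At $s=0$,
$$\Psi(0)=\cosh\Big(2\sum_l\operatorname{artanh}\frac{\sqrt n}{\zeta_l}\Big)\ge\cosh\Big(\frac p2\sqrt{\frac nT}\Big)\ge\frac{12}\eta .$$

Since $s+t_l=\zeta_l^2-v^2$, the poles of $\Psi$ are simple and lie at the points $-t_l$. Partial fractions give
$$\Psi(s)=(-1)^p+\sum_{l=1}^p\psi_l\,\frac{t_l}{s+t_l},\qquad \psi_l=\frac{2\zeta_l^2}{t_l}\prod_{j\ne l}\frac{\zeta_j+\zeta_l}{\zeta_j-\zeta_l}.$$
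Here $2\zeta_l^2/t_l\le3$, and the $j$th factor of the product has absolute value at most $8p/|j-l|$. Therefore
$$\sum_l|\psi_l|\le3\sum_l\frac{(8p)^{p-1}}{(l-1)!\,(p-l)!}=\frac{3(16p)^{p-1}}{(p-1)!}\le3(16e)^p .$$

*The layer.* A head with $A=0$ outputs $\bar x$. Combining it with $p$ pairs gives a layer whose ideal output is
$$\frac{(-1)^p\bar x+\sum_l\psi_lM_{t_l}}{\Psi(0)}=\mu+\frac{\Psi(s)}{\Psi(0)}(\bar x-\mu).$$
This layer has $H=2p+1$ and $B\le1+6(16e)^p$. By Lemma 1, its expected error in either model is at most
$$\frac\sigma{\sqrt n}+\frac{3\eta}{12}+CB\sqrt{\frac{\log^3m}d}.$$
The first two terms sum to at most $3\eta/4$. Since $B/\eta\le e^{CK}$, the last term is at most $\eta/4$ under the assumption on $d$. ∎

### 4.4 Analysis IV: Random Centers

Theorem 1 chooses the centers after seeing the weights, and it needs high dimension. Neither is required for a polynomial lower bound. Put
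$$\gamma_*=\frac{\sigma^2}{2+\sigma^2}<\gamma .$$
Take the base context with independent $\mathcal N(0,I/d)$ centers in which there are $M=\lfloor m/(2n)\rfloor$ clusters of size $n$ besides the query and the filler.

**Lemma 6.** *For every $d$ and every $A_h$, this base context satisfies $\mathbb E\min(1,w_h(y))\le CM^{-\gamma_*}$.*

*Proof.* Choose one token from each of the $M$ clusters. These tokens $x_1',\dots,x_M'$ are independent $\mathcal N(0,(1+\sigma^2)I/d)$ vectors, independent of $(x_1,y)$.

Define $y'$ by $y=(1-\gamma)x_1+\gamma y'$. A covariance calculation shows that $y'$ is a centered Gaussian vector, independent of $x_1$, with covariance $(1+\sigma^2)I/(\gamma_*d)$.

Condition on $x_1$. Put $\theta=A_h^\top x_1$ and $Z'=\sum_ke^{\langle\theta,x_k'\rangle}$. Since $Z_h(\emptyset)\ge e^{(1-\gamma)\langle\theta,x_1\rangle}(Z')^\gamma$,
$$w_h(y)\le\big(e^{\langle\theta,y'\rangle}/Z'\big)^\gamma .$$
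We may write $\langle\theta,x_k'\rangle=\nu\xi_k$ and $\langle\theta,y'\rangle=\nu\xi_0/\sqrt{\gamma_*}$, with $\nu\ge0$ and independent standard normal variables $\xi_0,\dots,\xi_M$.

The function
$$f(t)=\mathbb E\min\Big(1,\ e^{\nu t}\Big/\sum_{k=1}^Me^{\nu\xi_k}\Big)$$
is nondecreasing. The inequality $\min(1,a/b)\le2a/(a+b)$ and exchangeability give $\mathbb Ef(\xi_0)\le2/(M+1)$. Hence $f(t)\le2/(M\bar\Phi(t))$, where $\bar\Phi$ is the standard normal upper tail.

Let $U=\bar\Phi(\xi_0/\sqrt{\gamma_*})$. For $t\ge0$ we have $\bar\Phi(t)\asymp e^{-t^2/2}/(1+t)$, and for $t\le0$ we have $\bar\Phi(t)\ge1/2$. So $\bar\Phi(\sqrt{\gamma_*}\,t)\le C\bar\Phi(t)^{\gamma_*}$ for all real $t$, and thus $\mathbb P(U\le v)\le Cv^{\gamma_*}$ for all $v>0$. By Jensen's inequality,
$$\mathbb E\big[\min(1,w_h(y))\mid x_1\big]\le\mathbb E\Big[\min\Big(1,\frac2{MU}\Big)^{\gamma}\Big]\le CM^{-\gamma_*}\int_0^1\tau^{-\gamma_*/\gamma}\,d\tau .$$
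The integral is finite because $\gamma_*<\gamma$. ∎

**Theorem 3.** *Let $d\ge C$ and $1\le n\le m/8$. Every layer of the form (1) with $\overline{\operatorname{err}}(F)\le\sigma/2$ satisfies*
$$H\ge c\,\sqrt{\frac{(m/n)^{\gamma_*}}{n}} .$$

*Proof.* By Lemma 6, the weight hypothesis of Lemma 4 holds with $\epsilon=C(n/m)^{\gamma_*}\ge1/m$. If $\epsilon n\le1$, that lemma with $\eta=\sigma/2$ gives $H\ge c/\sqrt{\epsilon n}$. If $\epsilon n>1$, the same bound follows from $H\ge1$. ∎

## 5 Conclusion

One self-attention head denoises clusters much larger than $m^{\sigma^2/(1+\sigma^2)}$. Below that size, for orthonormal centers in sufficiently high dimension, we determined both the number of heads and the logarithm of the value norm up to constants. The table gives the cost of halving the expected error when $\sigma=1$ and $n\ge16$ is constant.

| Layer | Centers | Heads necessary | Heads sufficient |
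|---|---|---|---|
| Cross-attention | either model | $1$ | $1$, for $d\ge C\log^3m$ |
| Self-attention | orthonormal | $\Omega(m^{1/4})$, for $d\ge m^{12}$ | $O(m^{1/4})$, for $d\ge e^{Cm^{1/4}}$ |
| Self-attention | random | $\Omega(m^{1/6})$, for $d\ge C$ | $O(m^{1/4})$, for $d\ge e^{Cm^{1/4}}$ |

Two gaps remain. We do not know the exact exponent for random centers, or whether the optimal head count can be attained in polynomial dimension.

The lower bounds concern expected error, so they do not cover guarantees that hold only with a fixed probability. They also do not cover deeper networks, nonlinear readouts or positional biases, and we expect these additions to escape them. A positional bias, for example, can mask the diagonal and so act as cross-attention.
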